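# Any Loss Curve Is Possible for SoftSignSGD: Bounded Updates Do Not Bound Loss Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftSignSGD (S3) was designed to suppress loss spikes by keeping every coordinate of its update in $[-1,1]$. We ask how high a spike can be once this bound holds. We study the most favorable setting: a strongly convex quadratic, exact gradients, and a constant learning rate $\gamma$. Heights are measured in the unit $\Delta=\gamma^2Ld$ of one bounded step, where $L$ bounds the curvature and $d$ is the dimension. *First*, with momentum coefficient $\beta=0$, the loss never rises by more than $\Delta/2$. *Second*, for every $\beta\in(0,1)$ and every momentum order $p\ge1$, the worst-case rise in $T$ steps is $\Theta(T\Delta)$. With condition number $\kappa$, there can be any number of spikes of height $\Omega(\kappa\Delta)$. *Third*, every continuous nonnegative curve starting at zero is a uniform limit of S3 loss curves on such quadratics, with $\Delta\to0$. In all of these constructed runs, no update exceeds the first one by more than 1%. The construction also covers Adam without bias correction.

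**Index Terms:** Optimizer, loss spike, SoftSignSGD, Adam.

## I. Introduction

Loss spikes interrupt the training of large models with Adam [2]. Peng et al. [1] attribute them to occasional oversized updates, which spread from one parameter to others in a chain reaction. Their optimizer S3 divides a Nesterov momentum by a $p$-th order momentum with the same coefficient $\beta$, and this confines every update to $[-1,1]$. Their experiments show far fewer spikes.

The theory in [1] bounds the update, whereas a spike is a property of the loss. This leaves a question: *if no update is large, how large can a spike be?* Gradient noise can push an adaptive method uphill [3], so we remove noise and also fix the curvature. On a convex quadratic, one step from the minimizer with entries in $[-\gamma,\gamma]$ costs at most $\gamma^2Ld/2$. One might expect a run that starts at this level to stay within a constant multiple of it.

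That expectation is correct for sign descent and fails for every S3 optimizer with $\beta>0$. Many small moves, coupled through the Hessian, can carry the iterate uphill at a steady rate for an arbitrarily long time. We can also prescribe when the loss rises and falls.

Our contributions are as follows:

- We show that S3 and Adam can follow any prescribed loss curve on a strongly convex quadratic, without any surge in the update.
- We determine the order of the worst-case rise of S3 in $T$ steps. It is $\Theta(T\gamma^2Ld)$ for every $p\ge1$ and $\beta\in(0,1)$.
- We give a method that embeds a *noisy scalar* run of an adaptive optimizer into a *noise-free* run on a quadratic.

## II. Related Work

**Loss Spikes and Adam on Quadratics.** Bock and Weiß [4] found period-two orbits of Adam on quadratics, and Ma, Wu and E [5] described spiking and oscillating regimes. Molybog et al. [6] and Bai et al. [7] linked spikes to a decayed second moment, an effect that our construction exploits. Bai et al. analyze the stages of a spike on a scalar quadratic and remark that sign descent only oscillates. Recent work treats the edge of stability [8], [9], spikes on power-law losses [10], and a priori bounds [11]. To our knowledge, no earlier result exhibits a rise by an unbounded multiple of $\gamma^2Ld$ from the bottom of a convex quadratic, with fixed hyperparameters and exact gradients.

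**Equal Momentum Coefficients.** Besides [1], the benefits of $\beta_1=\beta_2$ are studied in [12], [13]. Our result shows that this choice does not bound spike height uniformly over quadratics.

**Non-convergence.** The counterexamples of [3], [14] use changing or random losses. Here a single quadratic must generate all the gradients.

**Prescribed Convergence Curves.** The form of our result follows the theorem of Greenbaum, Pták and Strakoš [15] that GMRES can have any nonincreasing convergence curve. We obtain the Hessian from the interpolation theorem of Bousselmi, Hendrickx and Glineur [16]. Cancelling an error by successively smaller corrections is a classical idea, familiar from Nash's embedding argument [17].

## III. Rethinking What Bounded Updates Guarantee

Let $g_t=\nabla F(x_t)$ and $m_0=s_0=0$. With coordinatewise operations and $0/0=0$, consider

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & s_t&=\beta_2s_{t-1}+(1-\beta_2)|g_t|^p,\\
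n_t&=(1-a_1)m_{t-1}+a_1g_t, & b_t&=\big((1-a_2)s_{t-1}+a_2|g_t|^p\big)^{1/p},\\
u_t&=n_t/b_t, & x_{t+1}&=x_t-\gamma u_t .
\end{aligned}\tag{1}
$$

We allow two variants: the *Nesterov* variant $a_i=1-\beta_i^2$ and the *plain* variant $a_i=1-\beta_i$.

- S3 is the Nesterov variant with $\beta_1=\beta_2=\beta$. It satisfies $\|u_t\|_\infty\le1$ [1, Theorem 2], and it is sign descent when $\beta=0$.
- Adam without bias correction or offset is the plain variant with $p=2$.

Throughout, $\Delta=\gamma^2Ld$. A bound on the update does limit how fast the loss can rise. The proof adapts the sign-disagreement estimate used in [1].

**Theorem 1.** *Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient. If a run of (1) has $\|u_t\|_\infty\le U$ for all $t$, then*

$$F(x_{t+1})-F(x_t)\le U^2\Big(\frac12+\frac{\beta_1}{1-\beta_1}\Big)\Delta .$$

The issue is whether these increments can accumulate. For sign descent on a quadratic, they cannot. This baseline follows from the two-step energy of Goles and Olivos for symmetric threshold networks [18], and we claim no novelty for the argument.

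**Theorem 2.** *Let $F(x)=\frac12x^\top Hx$ with $0\preceq H\preceq LI$. Let $x_{t+1}=x_t-\gamma u_t$, where $\|u_t\|_\infty\le1$ and*

$$\langle g_t,u_t+u_{t-1}\rangle\ge0\qquad(t\ge2).\tag{2}$$

*Then $\sqrt{F(x_t)}\le\sqrt{F(x_i)}+\sqrt{\Delta/2}$ for all $i\le t$. Sign descent satisfies (2), and it obeys the stronger bound $F(x_t)\le F(x_i)+\Delta/2$.*

**In short, a bounded update limits the slope of a spike. The bound on its height uses the extra property (2), which S3 does not enforce.**

## IV. Building a Chain Reaction

Rather than choose a Hessian and analyze the run, we design each coordinate's history and then find a Hessian that produces all of them. This is possible when the matrix $K_{it}=\langle g_i,x_t\rangle$ is symmetric and sufficiently positive. There are three steps.

*First*, **carrier coordinates follow the desired path.** We build a random scalar run whose mean position $\bar x$ tracks that path and whose mean gradient is exactly $\mu\bar x$. Its outcomes become coordinates. They contribute $\mu\bar x\bar x^\top$ to $K$, together with a banded covariance matrix that need not be symmetric.

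*Second*, **corrector coordinates repair the asymmetry.** Once a coordinate's momenta have decayed, tiny gradients can steer it. It can therefore visit chosen positions before it receives a large gradient at time $\tau$. Those positions set row $\tau$ of $K$ to the left of the diagonal, which is enough freedom to restore symmetry.

*Third*, **the corrections are iterated.** The tiny gradients leave an exponentially smaller error in a wider band, and a smaller population of correctors repairs it. The total population is a constant multiple of the number of carriers, independent of $T$. This is what keeps $\Delta$ small relative to the spike.

## V. Theoretical Analysis of Loss Spikes

**Assumption 1.** [Positive momentum] *The parameters of (1) satisfy $p\ge1$, $\beta_1>0$ and $\beta_1^p\le\beta_2<1$.*

This covers S3 for every $\beta\in(0,1)$, and Adam whenever $0<\beta_1^2\le\beta_2<1$. Let

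$$h=a_1/a_2^{1/p},$$

the size of the first update in any coordinate with a nonzero gradient.

**Theorem 3.** *Under Assumption 1, there are constants $c_*,\kappa_0>0$, depending only on $p,\beta_1,\beta_2$ and the variant, with the following property. Let $\gamma,\Delta>0$, $T\ge1$ and $\kappa\ge\kappa_0$. Let $\psi_0,\dots,\psi_T$ satisfy*

$$\psi_0=0,\qquad|\psi_t-\psi_{t-1}|\le1,\qquad|\psi_t|\le\kappa .$$

*Then there are a dimension $d$, a point $x_1\in\mathbb R^d$, and a matrix $H\succ0$ with condition number at most $\kappa$ and $\|H\|\le L:=\Delta/(\gamma^2d)$, such that the run of (1) on $F(x)=\frac12x^\top Hx$ satisfies*

$$\Big|F(x_t)-c_*\Delta\frac{\psi_t^2}{\kappa}\Big|\le\Delta,\qquad\|u_t\|_\infty\le1.01\,h\qquad(1\le t\le T).$$

**Corollary 4.** *Fix $\gamma>0$ and $p\ge1$.*

*(1) For S3 with fixed $\beta\in(0,1)$, the supremum of $(F(x_T)-F(x_1))/\Delta$ over dimensions, strongly convex quadratics and initial points is $\Theta(T)$ as $T\to\infty$. For $\beta=0$ it is at most $1/2$.*

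*(2) Under Assumption 1, let $\varphi:[0,1]\to[0,\infty)$ be continuous with $\varphi(0)=0$, and let $\epsilon>0$. For all large $T$, there are a strongly convex quadratic with $\Delta\le\epsilon$ and an initial point such that $|F(x_t)-\varphi(t/T)|\le\epsilon$ for $1\le t\le T$.*

**Remark 1 [Repeated Spikes].** Let $\psi$ move back and forth between $0$ and $\kappa$. The loss then alternates between at most $\Delta$ and at least $(c_*\kappa-1)\Delta$ any prescribed number of times. Each ascent takes $O(\kappa)$ steps, which is the optimal order by Theorem 1.

**Remark 2 [No Surge in the Update].** For the values $p=3$ and $\beta=0.95$ used in [1], all updates in Theorem 3 are below $0.22$ in absolute value.

**Remark 3 [Perturbations].** All denominators in the construction are positive. By continuity, the conclusion persists, with slightly larger constants, under small perturbations of $H$, $x_1$ and the gradients, and under a small offset in the denominator. We have no useful lower bound on the allowed perturbation.

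**Remark 4 [A Safeguard].** Let $\tilde u_t$ be the update proposed by S3. In coordinate $j$, accept it if $g_t^{(j)}(\tilde u_t^{(j)}+u_{t-1}^{(j)})\ge0$, and otherwise set $u_t^{(j)}=-u_{t-1}^{(j)}$. This rule resembles the backtracking of Rprop [19]. It enforces (2), so Theorem 2 applies. We make no claim about its convergence rate.

## VI. Conclusion and Discussion

Bounding the update limits how fast the loss of S3 can rise, but it gives no bound on the height in units of $\Delta$, even on a noise-free convex quadratic. The chain reaction suggested in [1] can occur without an oversized update to start it.

These are worst-case results, and they are consistent with the experiments in [1]. The dimension depends on $T$, and we have not optimized $c_*$. We do not treat bias correction or the case $\beta_1=0<\beta_2$. We also do not know whether $\kappa\Delta$ is the largest possible order of a spike at condition number $\kappa$.

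## Appendix: Theoretical Proofs

We use the following notation throughout. By (1), $n_t=\sum_{k=0}^{t-1}w_kg_{t-k}$, where

$$w_0=a_1,\qquad w_k=(1-a_1)(1-\beta_1)\beta_1^{k-1}\ \ (k\ge1),\qquad\sum_{k\ge0}w_k=1 .$$

Put $\lambda=\beta_1-w_1/w_0$. It equals $0$ in the plain variant and $\beta_1/(1+\beta_1)$ in the Nesterov variant. Under Assumption 1 we have $0\le\lambda<\beta_1$, and the $w_k$ are positive and strictly decreasing.

### A. Proof of Theorem 1

Let $\hat n_t=n_t/\sum_{k<t}w_k$. Conditioning the distribution $(w_k)$ on $k<t$ cannot increase its mean, which is $(1-a_1)/(1-\beta_1)\le\beta_1/(1-\beta_1)$. Since $\|g_{t-k}-g_t\|_1\le k\gamma ULd$,

$$\|\hat n_t-g_t\|_1\le\gamma ULd\,\frac{\beta_1}{1-\beta_1}.$$

If $g_t^{(j)}u_t^{(j)}<0$, then $|g_t^{(j)}|\le|\hat n_t^{(j)}-g_t^{(j)}|$. Hence $-\langle g_t,u_t\rangle\le U\|\hat n_t-g_t\|_1$. Substitute this into $F(x_{t+1})\le F(x_t)-\gamma\langle g_t,u_t\rangle+U^2\Delta/2$. ∎

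### B. Proof of Theorem 2

Let $J_t=\frac12x_t^\top Hx_{t+1}=F(x_t)-\frac\gamma2\langle g_t,u_t\rangle$. By the symmetry of $H$,

$$J_t-J_{t-1}=-\tfrac\gamma2\langle g_t,u_t+u_{t-1}\rangle\le0 .$$

Cauchy–Schwarz for the form $H$ gives $|J_t-F(x_t)|\le\sqrt{F(x_t)\Delta/2}$. Therefore

$$F(x_t)-F(x_i)\le\sqrt{\Delta/2}\,\big(\sqrt{F(x_t)}+\sqrt{F(x_i)}\big),$$

which implies the first claim.

For sign descent, $\langle g_t,u_t\rangle=\|g_t\|_1$, so (2) holds and $J_i\le F(x_i)$. For $t\ge i$,

$$F(x_{t+1})=J_t-\tfrac\gamma2\|g_t\|_1+\tfrac{\gamma^2}2u_t^\top Hu_t\le F(x_i)+\Delta/2 .\qquad∎$$

### C. Auxiliary Lemmas

From now on, Assumption 1 holds and $\gamma=1$. Constants, including $c$, $C$ and those in $O(\cdot)$, depend only on the optimizer. In particular, they do not depend on $T$.

A *stream* is a scalar run $(g,x)\in\mathbb R^T\times\mathbb R^T$ of (1) in which $x_1$ and the gradients are chosen freely, subject to $g_1\ne0$ and $|u_t|\le1.005h$. Longer runs are cut off at time $T$.

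An *ensemble* $\mathcal E$ is a countable family of streams with positive weights of finite sum, called its *mass*. We write $\mathcal E[\cdot]$ for the weighted sum. A matrix is *$W$-banded* if its $(i,t)$ entry vanishes whenever $|i-t|>W$.

**Lemma 5 (Realization).** *Let $\mathcal E$ have mass $M$ and finite second moments. Suppose that $K=\mathcal E[gx^\top]$ is symmetric and that, for some $0<\mu'\le L'$,*

$$\mathcal E[gg^\top]+\mu'L'\,\mathcal E[xx^\top]\preceq(\mu'+L')K .\tag{3}$$

*Then there are $d$, a matrix $\mu'I\preceq H\preceq L'I$, and an initial point whose run on $F(x)=\frac12x^\top Hx$ satisfies $|2MF(x_t)/d-K_{tt}|\le1$ and $\|u_t\|_\infty\le1.01h$ for $t\le T$.*

**Proof.** The mean of an integrable random vector in a finite-dimensional space lies in the convex hull of its range. So finitely many of the streams, with weights $\omega_1,\dots,\omega_N>0$ summing to one, reproduce the three matrices in (3) divided by $M$. Let $X,G\in\mathbb R^{N\times T}$ have rows $\sqrt{\omega_j}\,x^{(j)}$ and $\sqrt{\omega_j}\,g^{(j)}$.

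By [16, Theorem 3.3], a symmetric $H_0$ with $\mu'I\preceq H_0\preceq L'I$ and $G=H_0X$ exists if and only if $G^\top X$ is symmetric and $(G-\mu'X)^\top(L'X-G)\succeq0$. These are our hypotheses. With $\Omega=\operatorname{diag}(\omega)$, the streams thus form a run of (1) in $\mathbb R^N$ driven by

$$g_t=\Omega^{-1/2}H_0\Omega^{1/2}x_t .$$

Every first gradient is nonzero, so all denominators are positive. With $H_0$ and $x_1$ fixed, the first $T$ steps therefore depend continuously on $\omega$. Replace $\omega$ by a sufficiently close positive rational probability vector $(d_j/d)_j$.

Split $d$ coordinates into blocks of sizes $d_j$, and let the columns of $V\in\mathbb R^{d\times N}$ be the normalized block indicators. Set

$$H=VH_0V^\top+L'(I-VV^\top).$$

The map $\iota=\sqrt d\,V\Omega^{1/2}$ copies coordinate $j$ into block $j$, and $H\iota=\iota\,\Omega^{-1/2}H_0\Omega^{1/2}$. Hence $\iota x_t$ is a run on $F$, with loss $\frac d2\sum_j\omega_jg_t^{(j)}x_t^{(j)}$. Both estimates follow by continuity. ∎

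The *state* of a scalar run is $(m,s)$, and its *size* is $\max(|m|,s^{1/p})$. A step with gradient $g$ leaves a size at most the larger of $|g|$ and the old size.

From a state $(0,s)$, a zero gradient gives update $0$ and state $(0,\beta_2s)$. We call this *resting*. Negating a sequence of gradients that starts from $(0,s)$ negates the updates and $m$, and leaves $s$ unchanged.

**Lemma 6 (Elementary moves).**

*(a) Steering. For each $\theta<1$ there is $B\ge1$ such that, from a state with $s>0$ and size $\rho$, every update in $[-\theta h,\theta h]$ is produced by some gradient with $|g|\le B\rho$.*

*(b) Doublets. From $(0,s)$ with $s>0$, the doublet with parameter $r$ consists of the gradients $rs^{1/p}$ and $-\beta_1rs^{1/p}$. It ends in the state $(0,\chi(r)s)$, where*

$$\chi(r)=\beta_2^2+(1-\beta_2)(\beta_2+\beta_1^p)|r|^p .$$

*Its updates $u'(r),u''(r)$ are continuous, odd and independent of $s$. They satisfy $|u'|\le h$ and $|u''|\le(\lambda/\beta_1)|u'|$. Their sum $D(r)$ has the sign of $r$.*

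**Proof.** (a) For large $B$, the update at $g=\pm B\rho$ has the sign of $g$ and absolute value at least $(a_1B-1)/(1+a_2B^p)^{1/p}$. This tends to $h$ as $B\to\infty$. Apply the intermediate value theorem.

(b) By homogeneity, take $s=1$. The final state follows from (1). The two numerators are $a_1r$ and $-a_1\lambda r$. The first denominator is $(1-a_2+a_2|r|^p)^{1/p}$. The second is at least $\beta_1$ times the first, because $\beta_2\ge\beta_1^p$. ∎

The same computation applies to the gradients $1,-\beta_1$ from the zero state. They give updates of size at most $h$ and a state $(0,s)$ with $0<s\le1$.

**Lemma 7 (Carrier).** *There are constants $c_1\in(0,1]$ and $c_2,C>0$ with the following property. Suppose that $\psi_0=0$, $|\psi_t-\psi_{t-1}|\le1$ and $0<\mu\le c_1/(1+\max_t|\psi_t|)$. Then there is a random stream with finitely many outcomes such that*

$$\mathbb Eg=\mu\,\mathbb Ex,\qquad|g_t|\le C,\qquad|x_t-c_2\psi_t|\le C,$$

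*and $\operatorname{Cov}(g,x)$, $\operatorname{Cov}(g,g)$, $\operatorname{Cov}(x,x)$ are $C$-banded.*

**Proof.** Extend $\psi$ by $\psi_t=\psi_T$ for $t>T$. Let $\ell=D(1)/3$, and choose $r_0\in(0,1]$ such that $|D(r)|\ge\ell$ implies $|r|\ge r_0$. Fix an integer $Q\ge8$ so large that

$$\beta_2^{Q-6}(3/\pi_0)^p\le1,\qquad\text{where }\pi_0=\frac{r_0}{4(Q+1)^2}.\tag{4}$$

*Step 1: positions.* Take independent variables $V_k$, uniform on $\{0,\dots,Q\}$, and $Y_k,\xi_k$, uniform on $\{\pm1\}$. Define

$$\tau_k=2Qk+V_k+V_{k+1}\quad(k\ge1),\qquad Z_k=\ell\Big(\frac{\psi_{2Qk}}{2Q}+Y_k\Big)\quad(k\ge0).$$

Then $\tau_{k+1}-\tau_k\ge Q$ and $|Z_k-Z_{k-1}|\le D(1)$. Choose $r_k\in[-1,1]$, as a fixed function of $Z_{k-1}-Z_k$, with $D(r_k)=Z_{k-1}-Z_k$.

Let $x^\circ$ start at $Z_0$, receive the updates $u'(r_k),u''(r_k)$ at times $\tau_k,\tau_k+1$, and otherwise stay fixed. It equals $Z_k$ after the $k$-th pair of updates. Consequently, $|x_t^\circ-c_2\psi_t|\le C$ with $c_2=\ell/(2Q)$, and $x^\circ_t$ depends only on those $V_k,Y_k$ with $|2Qk-t|\le8Q$. The mean $\bar x=\mathbb Ex^\circ$ vanishes for $t\le2Q$.

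*Step 2: amplitudes.* Write $r_\pm=\max(\pm r,0)$. For $t\ge2Q$, put

$$\pi_t^\pm=\sum_k\Pr(\tau_k=t)\,\mathbb E[(r_k)_\pm].$$

For $k=\lfloor t/(2Q)\rfloor$ we have $\Pr(\tau_k=t)\ge(Q+1)^{-2}$. On the event $Y_{k-1}=-Y_k=\pm1$, we have $\pm r_k\ge r_0$. Hence $\pi_t^\pm\in[\pi_0,1]$.

Let $\alpha_t=\mu\sum_{i\le t}\beta_1^{t-i}\bar x_i$. For small enough $c_1$ we have $|\alpha_t|\le2$. Set

$$\sigma_t^\pm=(2\pm\alpha_t/2)/\pi_t^\pm\in[1,3/\pi_0].$$

Let $\hat\sigma_k=\sigma^+_{\tau_k}$ if $r_k\ge0$, and $\hat\sigma_k=\sigma^-_{\tau_k}$ otherwise.

*Step 3: the stream.* The stream rests except at the following times.

- At times $1,2$, it receives the gradients $\xi_0,-\beta_1\xi_0$. We choose $x_1$ so that $x_3=Z_0$.
- At times $\tau_k-4,\dots,\tau_k-1$, it performs two auxiliary doublets with parameters $\xi_kr_k'$ and $-\xi_kr_k'$. Their displacements cancel. We choose $r_k'\ge0$ so that the resulting state is $(0,\hat\sigma_k^p)$.
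- At times $\tau_k,\tau_k+1$, it performs the main doublet with parameter $r_k$.

Before each auxiliary pair we have $0<s\le1$. This is clear for $k=1$. For $k>1$, the previous main doublet left $s\le(3/\pi_0)^p$, at least $Q-6$ resting steps followed, and (4) applies. Since $\chi(0)<1$ and $\chi$ increases continuously to infinity, $r'_k$ exists. Each gradient in the pair satisfies $(1-\beta_2)\beta_2^3|g|^p\le\hat\sigma_k^p$. Thus all gradients are bounded by a constant.

*Step 4: moments.* Let $g^\circ$ consist of the main doublets. By oddness,

$$(g,x)=(g^\circ,x^\circ)+\sum_{k\ge0}\xi_k\,(g^k,x^k).$$

Each $(g^k,x^k)$ is a bounded function of $(V,Y)$, supported on at most four consecutive times, and these supports are disjoint. The terms of the sum have mean zero. They are uncorrelated with each other and with $(g^\circ,x^\circ)$. Like $x^\circ_t$, the variable $g_t^\circ$ depends only on those $V_k,Y_k$ with $|2Qk-t|\le8Q$. So all three covariance matrices are $16Q$-banded.

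The expected contribution at time $t\ge2Q$ from first gradients of main doublets is $\sigma_t^+\pi_t^+-\sigma_t^-\pi_t^-=\alpha_t$. For $t<2Q$ it is $0=\alpha_t$. Therefore $\mathbb Eg_t=\alpha_t-\beta_1\alpha_{t-1}=\mu\bar x_t$. ∎

**Lemma 8 (Corrector).** *There are constants $\delta\in(0,1)$ and $c,C,\overline W>0$, and an integer $C_2\ge2$, with the following property. Let $W\ge\overline W$ be an integer. Let $\Xi\in\mathbb R^{T\times T}$ be strictly lower triangular and $W$-banded, with $|\Xi_{it}|\le\delta$. Then there is a finite ensemble of mass at most $CW$ such that*

$$\mathcal E[gx^\top]=I+\Xi+\Xi',\qquad\|\mathcal E[gg^\top]\|,\ \|\mathcal E[xx^\top]\|\le CW^2,$$

*where $\Xi'$ is $C_2W$-banded and $|\Xi'_{it}|\le Ce^{-cW}$.*

**Proof.** *Step 1: an exact factorization.* Let $A$ be the lower triangular matrix with entries $w_{i-t}$. It maps gradients to numerators. Its inverse has entries $q_{i-t}$, where $q_0,q_1,\dots$ are the gradients that produce the numerators $1,0,0,\dots$ from zero momentum.

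We have $q_0=1/a_1$. A zero numerator means $g_t=-(1-a_1)m_{t-1}/a_1$, which gives $m_t=\lambda m_{t-1}$. So the momentum after $q_k$ is $O(\lambda^k)$, and $q_k=O(\beta_1^k)$.

Since $0<w_1<w_0$, we can fix $\delta>0$ and $\theta<1$ with

$$\max(w_0-w_1,w_1)+2\delta=\theta w_0 .$$

Let $z^\tau$ be column $\tau$ of $(a_1/h)A^{-1}$, and let $(y^\tau)^\top$ be row $\tau$ of $(h/a_1)A(I+\Xi)$. Then

$$\sum_{\tau=1}^Tz^\tau(y^\tau)^\top=I+\Xi .\tag{5}$$

The matrix $A\Xi$ is strictly lower triangular, with entries of size at most $\delta$. Together with the band of $\Xi$, this gives:

- $y_\tau^\tau=h$, and $y^\tau_t=0$ for $t>\tau$;
- $|y_t^\tau|\le\theta h$ and $|y_{t+1}^\tau-y_t^\tau|\le\theta h$ for $t<\tau$;
- $|y^\tau_t|\le C\beta_1^W$ for $t<\tau-2W$.

Let $\tilde y^\tau$ be $y^\tau$ with its entries before time $\tau-2W$ set to zero. Its increments up to time $\tau$ also have size at most $\theta h$.

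*Step 2: one word.* Take $B$ from Lemma 6(a), and put $\epsilon=e^{-W}$ and $\epsilon'=\epsilon B^{-2W-1}$. The *word* centered at $\tau$ starts at time $\tau-2W-1$, from position $0$ and a state $(0,s)$ with $0<s^{1/p}\le\epsilon'$. It has five phases.

1. For $2W+1$ steps, steer the position along $\tilde y^\tau$, arriving at $x_\tau=h$. The gradients and the final state have size at most $\epsilon$.

2. At times $t=\tau,\dots,\tau+W$, use $g_t=z^\tau_t$. By linearity,
$$n_{\tau+k}=(a_1/h)\mathbf 1_{k=0}+O(\epsilon\beta_1^k).$$
Since $g_\tau=1/h$, we get $u_\tau=h+O(\epsilon)$. For $k\ge1$ we have $b_{\tau+k}\ge c\beta_2^{k/p}\ge c\beta_1^k$, so $u_{\tau+k}=O(\epsilon)$.

3. The momentum is now $m=O(\lambda^W+\epsilon\beta_1^W)$. Use the gradient $-\beta_1m/(1-\beta_1)$ to make it zero. The update is $O((\lambda/\beta_1)^W+\epsilon)$. All positions since time $\tau+1$ are therefore $O(e^{-cW})$.

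4. The state has size $O(1)$. Rest for $RW$ steps, where the integer constant $R$ is large enough to reduce the size to at most $\epsilon'$.

5. Return the position exactly to $0$ by a doublet with $|r|\le1$, which is possible for large $W$. Its gradients have size at most $\epsilon'$. Its updates are $O(e^{-cW})$, because $|D|\ge(1-\lambda/\beta_1)|u'|$.

The word has length $P=(R+3)W+5$, and it ends in a valid starting condition for another word. For large $W$, all its updates have size at most $1.005h$.

*Step 3: the streams.* For each $j\le\min(P,T)$, concatenate the words centered at $j,j+P,j+2P,\dots\le T$, and then rest. The first word must start at time $1$ from the zero state, so we replace its first phase as follows.

- If $j=1$, set $x_1=h$ and omit the phase.
- If $j>1$, take a random sign $\zeta$ with $h\,\mathbb E\zeta=\tilde y_1^j-\tilde y_2^j$. Set $g_1=\zeta\epsilon B^{-P}$ and $x_1=\tilde y_2^j+h\zeta$. Then $\mathbb Ex_1=\tilde y^j_1$ and $x_2=\tilde y_2^j$. Steer along $\tilde y^j$ until time $j$.

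In both cases, the gradients and the state before time $j$ have size at most $\epsilon$, so phases 2–5 apply. The first word has length at most $2P$.

Multiply the gradients and positions of each word by an independent uniform sign. This gives a valid stream, since $m=x=0$ between words. Let $\mathcal E$ be the sum over $j$ of the laws of these random streams. Its mass is at most $P$.

*Step 4: moments.* The signs remove all products between different words. Hence the three second-moment matrices are $2P$-banded, with entries $O(P)$ and norms $O(P^2)$.

Let $\hat z^\tau,\hat y^\tau$ be the gradients and positions of the word centered at $\tau$, before its sign is applied and extended by zero. By construction, $\|\hat z^\tau-z^\tau\|_\infty$ and $\|\mathbb E\hat y^\tau-y^\tau\|_\infty$ are $O(e^{-cW})$. By (5),

$$\Xi'_{it}=\sum_\tau\mathbb E\big[(\hat z_i^\tau-z_i^\tau)\hat y_t^\tau\big]+\sum_\tau z_i^\tau\big(\mathbb E\hat y_t^\tau-y_t^\tau\big).$$

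At most $P$ words contain time $t$, their positions are bounded, and $\sum_\tau|z_i^\tau|=O(1)$. So $|\Xi'_{it}|\le CPe^{-cW}$. Decrease $c$ to absorb the factor $P$, and choose $C_2$ with $2P\le C_2W$. ∎

### D. Proof of Theorem 3

*Step 1: exact symmetrization.* Take any carrier from Lemma 7, as an ensemble of mass one with mean position $\bar x$. Then

$$\mathbb E[gx^\top]=\mu\bar x\bar x^\top+N_0,$$

where $N_0$ is $W_0$-banded, with entries bounded by a constant $\eta_0\ge1$. We may take the integer constant $W_0\ge\overline W$ as large as we wish.

Suppose that $N_k$ is $W_k$-banded, with entries bounded by $\eta_k$. Let $\Xi_k$ be the strictly lower triangular part of $N_k^\top-N_k$, and put $\nu_k=6W_k\eta_k/\delta$. Then $N_k+\Xi_k$ is symmetric, with entries bounded by $\eta_k$, and

$$\|N_k+\Xi_k\|\le3W_k\eta_k\le\nu_k/2 .\tag{6}$$

Apply Lemma 8 to $\Xi_k/\nu_k$, and multiply the weights by $\nu_k$. The new ensemble contributes $\nu_kI+\Xi_k+N_{k+1}$ to the cross moment. Here $N_{k+1}$ has band $W_{k+1}=C_2W_k$ and entries bounded by $\eta_{k+1}=C\nu_ke^{-cW_k}$. For a sufficiently large constant $W_0$,

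$$\frac{\nu_{k+1}}{\nu_k}=\frac{6CC_2}{\delta}W_ke^{-cW_k}\le\frac1{2C_2^2}\qquad\text{for all }k\ge0.$$

Thus $\sum_k\nu_kW_k^2\le2\nu_0W_0^2$ and $N_k\to0$.

Let $\mathcal E$ be the union of the carrier and all these correctors. Its mass $M$ is bounded by a constant. Regrouping the series gives

$$K=\mathcal E[gx^\top]=\mu\bar x\bar x^\top+S,\qquad S=\sum_{k\ge0}(\nu_kI+N_k+\Xi_k).$$

The matrix $S$ is symmetric. By (6) and $\nu_0\ge2$, it satisfies $I\preceq S\preceq CI$.

*Step 2: curvature bounds.* The carrier's covariance matrices have bounded norms, and the correctors' second moments have a bounded sum. So there is a constant $C_3\ge1$ with

$$\mathcal E[gg^\top]\preceq\mu^2\bar x\bar x^\top+C_3I,\qquad\mathcal E[xx^\top]\preceq\bar x\bar x^\top+C_3I .$$

Since $\mu\le1$, it follows that $\mathcal E[gg^\top]+\mu\,\mathcal E[xx^\top]\preceq2C_3K$. Hence (3) holds with $L'=2C_3$ and $\mu'=\mu/L'$. The constant $L'$ does not depend on $\mu$, $\psi$ or $T$.

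*Step 3: parameters.* Put $\kappa_0=2L'^2/c_1$ and $\mu=L'^2/\kappa$, and use the carrier for the sequence $\psi/\kappa_0$. This is allowed, since $\kappa_0\ge1$ and $\mu(1+\kappa/\kappa_0)\le c_1$. We have $L'/\mu'=\kappa$ and $\bar x_t=c_2\psi_t/\kappa_0+O(1)$. Using $|\psi_t|\le\kappa$, we obtain

$$K_{tt}=c_3\frac{\psi_t^2}{\kappa}+O(1),\qquad c_3=(c_2L'/\kappa_0)^2 .$$

Lemma 5 now gives a quadratic with condition number at most $\kappa$ and $\|H\|\le L'$. Its run has the required update bound and satisfies

$$\Big|\frac{2M}{d}F(x_t)-c_3\frac{\psi_t^2}{\kappa}\Big|\le C_4$$

for a constant $C_4\ge M$.

Multiplying $H$ by a positive number changes neither the run nor the condition number. Multiply it by $M\Delta/(C_4L'd)$. Then $\|H\|\le\Delta/d$, and the theorem holds for $\gamma=1$ with $c_*=c_3/(2C_4L')$. For general $\gamma$, replace $x_1$ by $\gamma x_1$ and $H$ by $H/\gamma^2$. This preserves the updates and the losses. ∎

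### E. Proof of Corollary 4

(1) The upper bounds follow from Theorem 1 with $U=1$ and from Theorem 2. For the lower bound, apply Theorem 3 with $\kappa=T\ge\kappa_0$ and $\psi_t=t$. It gives

$$F(x_T)-F(x_1)\ge(c_*T-c_*/T-2)\Delta .$$

(2) Choose a Lipschitz function $f$ with $f(0)=0$ and $\|f^2-\varphi\|_\infty\le\epsilon/2$. Let $\Lambda>0$ be a Lipschitz constant for it. Apply Theorem 3 with

$$\kappa=T,\qquad\psi_t=\frac T\Lambda f(t/T),\qquad\Delta=\frac{\Lambda^2}{c_*T}.$$

Then $|F(x_t)-f(t/T)^2|\le\Delta$, and $\Delta\le\epsilon/2$ for large $T$. ∎
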